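\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oW}{\overline{W}}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\square$}

\begin{document}

\title{A Moment Criterion for Long-Range Dependence of Incurred But Not Reported Claims under Heavy-Tailed Renewal Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
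We study when the process of Incurred But Not Reported claims, or the number of customers in an infinite server queue, is long-range dependent, meaning that its correlation with a fixed earlier time is not absolutely integrable. Cheung, Rabehasaina, Woo and Xu answered this for fractional Poisson arrivals with exponential delays and, without discounting, with Pareto delays. Suppose that the interarrival time has a density, can be arbitrarily small, and has a tail $\oF$ that is regularly varying with index $-\alpha$, where $0<\alpha<1$. If $\alpha>1/3$, or if the density is eventually non-increasing, we prove that the undiscounted process with an \emph{arbitrary} delay $L$ is long-range dependent when $\E[L^{3/2}\oF(L)^{1/2}]=\infty$ and short-range dependent otherwise. The value $1/3$ is optimal, and we determine the integrated H\"older smoothness of the density that guarantees the criterion for smaller $\alpha$. Under discounting, for delays with an eventually non-increasing density, the power $L^{3/2}$ is replaced by $L^{1/2}$.
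\end{abstract}

\section{Introduction}

An insurance claim is Incurred But Not Reported (IBNR) between its occurrence and the end of its reporting delay. When claims occur at renewal epochs, the number of IBNR claims is also the number of customers in a $G/G/\infty$ queue. Such a process can remember its past for two reasons: delays may be long, and so may the gaps between claims. A standard model for long gaps is the fractional Poisson process of index $\alpha\in(0,1)$, which is the renewal process with Mittag-Leffler interarrival times (Mainardi et al.\ (2004)). Its own dependence properties were studied by Biard and Saussereau (2014) and Maheshwari and Vellaisamy (2016).

The work closest to ours is Cheung et al.\ (2018). They obtained the joint moments of the discounted IBNR process for renewal arrivals. For fractional Poisson arrivals they then found the asymptotic correlation for two families of delays. Exponential delays give short-range dependence. Without discounting, Pareto delays with shape $\eta$ give long-range dependence exactly when $\eta\le(3-\alpha)/2$. They left wider classes of delays to future research, and we are not aware of a later classification. Limit theorems for shot noise driven by renewals with infinite mean can be found in Iksanov et al.\ (2014, 2017) and Marynych and Verovkin (2017). In those results all observation times grow together, whereas one of them stays fixed here.

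In this paper the two families of delays are replaced by general ones, and the fractional Poisson process by a renewal process with a regularly varying interarrival tail. The second step is the harder one. The covariance involves \emph{differences} of the renewal density, which is no longer explicit. For $\alpha\le1/2$, even the expected first-order local asymptotics of the renewal measure can fail (see Caravenna and Doney (2019)). We therefore work with integrated estimates.

The model is as follows. Claims occur at the times $T_n=\tau_1+\dots+\tau_n$ for $n\ge1$, and the $n$-th claim has amount $X_n$ and delay $L_n$. The sequences $\{\tau_n\}$, $\{X_n\}$ and $\{L_n\}$ are mutually independent, and consist of independent copies of $\tau$, $X$ and $L$ respectively. The following assumptions hold throughout.
\begin{itemize}
\item The interarrival time $\tau$ has density $f$ and distribution function $F=1-\oF$, with $F(t)>0$ for all $t>0$ and $\E[\tau]=\infty$.
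\item The amount satisfies $X\ge0$, $\mu_1:=\E[X]>0$ and $\mu_2:=\E[X^2]<\infty$.
\item The delay $L$ has a distribution $W=1-\oW$ on $(0,\infty)$, which need not have a density.
\end{itemize}
We write $N(t)$ for the number of claims in $(0,t]$, $m(t):=\E[N(t)]$ for the renewal function, and $u:=\sum_{n\ge1}f^{*n}$ for the renewal density. For a force of interest $\delta\ge0$, the discounted IBNR process is
\[
Z_\delta(t):=\sum_{n\ge1}e^{-\delta(T_n+L_n)}X_n I_{\{T_n\le t<T_n+L_n\}}.
\]
The queue corresponds to $\delta=0$ and $X=1$.

\section{Outline of results and the dependence criterion}

We use the notion of dependence adopted by Cheung et al.\ (2018, Definition 2).

\begin{definition}\normalfont
The process $Z_\delta$ is \emph{long-range dependent} (LRD) if $\int_0^\infty|\Corr[Z_\delta(s),Z_\delta(t)]|\dd t$ is infinite for every $s>0$. It is \emph{short-range dependent} (SRD) if this integral is finite for every $s>0$.\epf
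\end{definition}

The delays and the arrivals enter the criterion through
\begin{equation}\label{defs}
h_\delta(t):=\E\big[e^{-\delta(L-t)}I_{\{L>t\}}\big],\qquad A(t):=1+\E[\min(\tau,t)],\qquad
\mathcal I:=\int_0^\infty h_\delta(t)\sqrt{A(t)}\dd t.
\end{equation}
We abbreviate $h_\delta$ to $h$. The next three conditions are imposed only where stated.
\begin{itemize}
\item[(D)] The function $h$ is non-increasing on some half-line $[t_0,\infty)$.
\item[(RV)] The tail $\oF$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.
\item[(S$_\gamma$)] For the given $\gamma\in[0,1]$, there are $C,t_0>0$ such that
\[
\int_t^\infty|f(y+x)-f(y)|\dd y\le C\Big(\frac xt\Big)^{\gamma}\,\oF(t)\qquad\text{for all }t\ge t_0\text{ and }x>0.
\]
\end{itemize}
Condition (D) is \emph{no restriction when $\delta=0$}, since $h_0=\oW$. For $\delta>0$ it holds if $L$ is bounded. It also holds if $L$ has an eventually non-increasing density $w$, since $h(t)=\int_0^\infty e^{-\delta y}w(t+y)\dd y$.

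The integral in (S$_\gamma$) never exceeds $2\oF(t)$. Hence only $x\le t$ needs checking, the condition weakens as $\gamma$ decreases, and \emph{every density satisfies} (S$_0$). If $f$ is eventually non-increasing, then for large $t$ the integral equals $\int_t^{t+x}f(y)\dd y\le 2x\oF(t/2)/t$. In that case (S$_1$) follows from (RV). A condition of similar shape, on the masses of intervals, appears in Caravenna and Doney (2019).

Our main results are the following.
\begin{enumerate}
\item Under (D), $\mathcal I=\infty$ implies LRD (Theorem \ref{thmL}). Regular variation is not needed.
\item Under (RV) and (S$_\gamma$), $\mathcal I<\infty$ implies SRD, provided that
\begin{equation}\label{J}
\int_1^\infty t^{-\gamma-1/2}\,\oF(t)^{3/2}\dd t<\infty
\end{equation}
(Theorem \ref{thmS}). Condition \eqref{J} holds if $3\alpha+2\gamma>1$ and fails if $3\alpha+2\gamma<1$.
\item Condition \eqref{J} is optimal. Suppose that it fails for a tail satisfying (RV), and fix any delay satisfying (D). Then some density with an equivalent tail satisfies (S$_\gamma$) and gives LRD, even if the delay is bounded (Theorem \ref{thmO}).
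\end{enumerate}
In particular, under (D), the process is LRD when the expectation in the table below is infinite, and SRD when it is finite (Corollary \ref{cor}).
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{|l|c|c|}
\hline
\text{Arrivals}&\delta=0&\delta>0\\
\hline
\text{(RV), with $\alpha>1/3$ or $f$ eventually non-increasing}&\E[L^{3/2}\oF(L)^{1/2}]&\E[L^{1/2}\oF(L)^{1/2}]\\
\hline
\text{Fractional Poisson, }0<\alpha<1&\E[L^{(3-\alpha)/2}]&\E[L^{(1-\alpha)/2}]\\
\hline
\end{array}
\end{equation}
The Pareto threshold of Cheung et al.\ (2018) is thus an instance of a moment condition valid for every delay, and discounting lowers the critical moment by one. For fractional Poisson arrivals, Proposition \ref{propF} also extends their pointwise asymptotics.

The value $1/3$ has a simple informal explanation. For short delays, the standard deviation of $Z_0(t)$ is typically of order $t^{-(1-\alpha)/2}$. An oscillating density $f$ passes oscillations of order $t^{-1-\alpha}$ to the covariance. The ratio $t^{-(1+3\alpha)/2}$ is integrable only when $\alpha>1/3$.

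\begin{remark}\normalfont
We prove SRD only under (RV), so that half of the criterion does not cover the indices $\alpha=0$ and $\alpha=1$. When $\delta>0$ and (D) fails, only the SRD half is proved.\epf
\end{remark}

\section{General results}

From now on $s>0$ is fixed. The letters $c$ and $C$ denote positive constants, which may depend on the model and on $s$ and may change from line to line. Functions vanish on the negative half-line, $*$ denotes convolution, and $\Delta_xg(t):=g(t)-g(t-x)$. Put
\[
Y(t):=e^{\delta t}Z_\delta(t),\quad M(t):=\E[Y(t)],\quad V(t):=\mathrm{Var}[Y(t)],\quad \ell(t):=\int_0^th(y)\dd y,\quad H:=\ell(\infty).
\]
The processes $Y$ and $Z_\delta$ have the same correlations. We have $0\le h_{2\delta}\le h\le1$. If $\delta>0$ then $H\le1/\delta$, so $H=\infty$ is possible only when $\delta=0$ and $h=\oW$.

The function $A-1$ is non-decreasing and concave, and vanishes at $0$. Therefore
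\begin{equation}\label{Aprop}
A(x+y)\le A(x)A(y)\qquad\text{and}\qquad A(bt)\le bA(t)\quad(b\ge1).
\end{equation}
Wald's identity applied to $\sum_{n\le N(t)+1}\min(\tau_n,t)\le2t$ gives the known bound (Erickson (1973))
\begin{equation}\label{wald}
1+m(t)\le\frac{2t}{\E[\min(\tau,t)]}\le\frac{Ct}{A(t)},\qquad t\ge1.
\end{equation}

The next formula is Corollary 1 of Cheung et al.\ (2018), with the terms grouped as in their appendix. We include a short proof because $L$ need not have a density here.

\begin{proposition}\normalfont\label{propC}
One has $M=\mu_1h*u$. For $t\ge s$, one has $\Cov[Y(s),Y(t)]=P(t)+R(t)$, where
\begin{align}
P(t)&:=\int_0^s\big\{\mu_2e^{-\delta(t-s)}h_{2\delta}(t-x)+\mu_1M(s-x)h(t-x)\big\}\dd m(x),\label{P}\\
R(t)&:=-\mu_1\int_0^sh(s-x)\,\Delta_xM(t)\dd m(x).\label{R}
\end{align}
In particular,
\begin{equation}\label{V}
V=(\mu_2h_{2\delta}+2\mu_1hM)*u-M^2.
\end{equation}
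\pf Write $Y(t)=\sum_n\xi_n(t-T_n)$, where $\xi_n(y):=X_ne^{-\delta(L_n-y)}I_{\{0\le y<L_n\}}$. Then $\E[\xi_n(y)]=\mu_1h(y)$, which gives the mean. For $0\le y\le y'$ we have $\E[\xi_n(y)\xi_n(y')]=\mu_2e^{-\delta(y'-y)}h_{2\delta}(y')$.

In $\sum_{i,j}\E[\xi_i(s-T_i)\xi_j(t-T_j)]$, condition on the earlier of the two arrival times, after which the process starts afresh. The terms with $i=j$ and $j<i$ give the two parts of $P(t)$. The terms with $i<j$ give $\mu_1\int_0^sh(s-x)M(t-x)\dd m(x)$, and subtracting $M(s)M(t)$ from this leaves $R(t)$. Taking $s=t$ yields \eqref{V}.\epf
\end{proposition}

\begin{lemma}\normalfont\label{lemB}
\begin{itemize}
\item[(i)] The function $M$ is continuous, and $M(t)>0$ and $V(t)>0$ for all $t>0$.
\item[(ii)] If $H<\infty$, then $M(t)\to0$ as $t\to\infty$, and $V\le CM$.
\item[(iii)] If $H=\infty$, then $M(t)=o(\ell(t))$, and $V(t)\le C\ell(t)^2$ for $t\ge1$.
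\item[(iv)] One has $\int_s^\infty P(t)\sqrt{A(t)}\dd t\le C\mathcal I$. Under (D), $P(t)\ge ch(t)$ for all large $t$.
\end{itemize}
\pf (i) Continuity holds because $h$ is bounded and $u$ is locally integrable. The support of $F$ contains arbitrarily small positive numbers, and their multiples belong to the support of $\mathrm{d}m$. Hence $\mathrm{d}m$ charges every open interval of $(0,\infty)$. Since $h>0$ near $0$, we get $M(t)>0$. As $\Pb(Y(t)=0)\ge\oF(t)>0$, the variance is positive too.

(ii) and (iii) Let $h_k^*:=\sup_{[k,k+1]}h$. By Proposition \ref{propC},
\[
M(t)\le\mu_1\sum_{0\le k\le t}h_k^*\,[m(t-k)-m(t-k-1)],\qquad
V(t)\le\Big(\frac{\mu_2}{\mu_1}+2\sup_{y\le t}M(y)\Big)M(t).
\]
The increments $m(y)-m(y-1)$ are bounded. They tend to $0$ by Blackwell's theorem, because $\E[\tau]=\infty$.

Since $e^{-\delta t}h(t)$ is non-increasing, $h_k^*\le e^{2\delta}\int_{k-1}^kh(y)\dd y$ for $k\ge1$. If $H<\infty$, then $\sum_k h_k^*<\infty$, and dominated convergence gives $M(t)\to0$. If $H=\infty$, then $\sum_{k\le t}h_k^*\le1+\ell(t)$. For each $\varepsilon>0$, the number of increments in the sum that exceed $\varepsilon$ is bounded in $t$. Thus $M(t)\le\mu_1\varepsilon(1+\ell(t))+C_\varepsilon$, and $M(t)=o(\ell(t))$. The bounds on $V$ follow in both cases.

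(iv) We have $P(t)\le C\int_0^sh(t-x)\dd m(x)$, so the first claim follows from \eqref{Aprop}. Under (D), $P(t)\ge\mu_1h(t)\int_0^sM(s-x)\dd m(x)$ for large $t$, and this integral is positive by (i).\epf
\end{lemma}

The term $R$ can change sign, and it could in principle cancel $P$. The next proof rules this out by choosing a weight for which the integral of $R$ telescopes.

\begin{theorem}\normalfont\label{thmL}
If (D) holds and $\mathcal I=\infty$, then $Z_\delta$ is LRD.

\pf Choose $t_1>s+1$ such that $h$ is non-increasing and $P\ge ch$ on $[t_1,\infty)$. Let $T>t_1+s$ and $x\in[0,s]$.

\noindent\textbf{Case 1.} $H<\infty$: For $a\ge0$ and $b>0$ one has $(b-a)/\sqrt b\le2(\sqrt b-\sqrt a)$. Since $M$ is bounded,
\[
\int_{t_1}^T\frac{\Delta_xM(t)}{\sqrt{M(t)}}\dd t\le2\int_{t_1}^T\Big(\sqrt{M(t)}-\sqrt{M(t-x)}\Big)\dd t\le2\int_{T-x}^T\sqrt{M(t)}\dd t\le C.
\]
By \eqref{R}, it follows that $\int_{t_1}^TR(t)M(t)^{-1/2}\dd t\ge-C$. Using $V\le CM$, we obtain
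\begin{equation}\label{low}
\int_{t_1}^T|\Corr[Y(s),Y(t)]|\dd t\ge c\int_{t_1}^T\frac{P(t)+R(t)}{\sqrt{M(t)}}\dd t\ge c\int_{t_1}^T\frac{h(t)}{\sqrt{M(t)}}\dd t-C.
\end{equation}
For $r\ge t_1$, the average of $M$ over $[r,2r]$ is at most $\mu_1Hm(2r)/r\le C/A(r)$, by \eqref{wald}. Jensen's inequality, the monotonicity of $h$ and \eqref{Aprop} now give
\[
\int_r^{2r}\frac{h(t)}{\sqrt{M(t)}}\dd t\ge c\,r\,h(2r)\sqrt{A(r)}\ge c\int_{2r}^{4r}h(t)\sqrt{A(t)}\dd t.
\]
Sum this over $r=2^jt_1$, $j\ge0$. Since $\mathcal I=\infty$, the right-hand side of \eqref{low} tends to infinity with $T$.

\noindent\textbf{Case 2.} $H=\infty$: Here $h=\oW$, so $0\le1/\ell(t)-1/\ell(t+x)\le sh(t)/\ell(t)^2$. Also $\int_{t_1}^Th(t)\ell(t)^{-1}\dd t=\ln\ell(T)-\ln\ell(t_1)\to\infty$. A change of variable and Lemma \ref{lemB}(iii) give, uniformly in $x$,
\begin{align*}
\int_{t_1}^T\frac{\Delta_xM(t)}{\ell(t)}\dd t
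&\le\int_{t_1}^{T-x}M(t)\Big[\frac1{\ell(t)}-\frac1{\ell(t+x)}\Big]\dd t+\int_{T-x}^T\frac{M(t)}{\ell(t)}\dd t\\
&\le s\int_{t_1}^T\frac{M(t)}{\ell(t)}\,\frac{h(t)}{\ell(t)}\dd t+C=o(\ln\ell(T)).
\end{align*}
Since $V\le C\ell^2$, we conclude that
\[
\int_{t_1}^T|\Corr[Y(s),Y(t)]|\dd t\ge c\int_{t_1}^T\frac{P(t)+R(t)}{\ell(t)}\dd t\ge(c-o(1))\ln\ell(T)\longrightarrow\infty.
\]
As $s>0$ was arbitrary, the proof is complete.\epf
\end{theorem}

\section{Regularly varying interarrival times}

Condition (RV) is assumed in this section. We freely use the uniform convergence theorem and Karamata's theorems (Bingham et al.\ (1987, Chapter 1)). In particular, $A(t)\sim t\oF(t)/(1-\alpha)$. We also need two published results. Both hold for every $F$ that has a density and satisfies (RV).
\begin{enumerate}
\item[(i)] (Erickson (1970).) For every $b>0$,
\begin{equation}\label{erickson}
\liminf_{t\to\infty}A(t)\,[m(t+b)-m(t)]=\frac{b}{\Gamma(\alpha)\Gamma(2-\alpha)}>0.
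\end{equation}
\item[(ii)] (The local limit theorem in $L^1$; Ibragimov and Linnik (1971, Theorem 4.4.1).) There is a sequence $a_n$, regularly varying with index $1/\alpha$, such that the density $\psi_n$ of $T_n/a_n$ converges in $L^1$ to a stable density $\psi$.
\end{enumerate}
Let $f^{*0}$ be the unit mass at $0$, let $U:=\sum_{n\ge0}f^{*n}$, and put $f_1(t):=tf(t)$. By symmetry of the summands of $T_n$, we have $tf^{*n}(t)=n\,f_1*f^{*(n-1)}(t)$. Summing over $n$ gives the classical identity
\begin{equation}\label{tu}
tu(t)=\sum_{n\ge0}(n+1)\,f_1*f^{*n}(t)=U*U*f_1(t)\qquad\text{for almost every }t.
\end{equation}

\subsection{Short-range dependence}

We first bound the variance from below, and then bound the differences of the renewal density from above.

\begin{lemma}\normalfont\label{lemV}
If (RV) holds and $H<\infty$, then $V(t)\ge c/A(t)$ for all large $t$.

\pf Choose $b,\varepsilon>0$ such that $p:=\Pb(L>b,\ Xe^{-\delta L}\ge2\varepsilon)>0$. If a claim occurs in $(t-b,t]$, and the first such claim has these two properties, then $Y(t)\ge2\varepsilon$. The renewal property at that claim gives $m(t)-m(t-b)\le(1+m(b))\,\Pb(N(t)>N(t-b))$. Hence \eqref{erickson} yields, for large $t$,
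\[
\Pb(Y(t)\ge2\varepsilon)\ge p\,\Pb(N(t)>N(t-b))\ge c/A(t).
\]
By Lemma \ref{lemB}(ii), $M(t)\le\varepsilon$ for large $t$. For such $t$ we have $V(t)\ge\varepsilon^2\,\Pb(Y(t)\ge2\varepsilon)$.\epf
\end{lemma}

\begin{lemma}\normalfont\label{lemU}
Assume (RV) and (S$_\gamma$). For every $\varepsilon>0$ there is a constant $C$ such that
\[
\int_T^{2T}|\Delta_xu(t)|\dd t\le C\big(T^{-\gamma}\oF(T)+T^{\alpha-1+\varepsilon}\big)\qquad\text{for all }T\ge1\text{ and }x\in[0,s].
\]
\pf See Appendix \ref{appU}.\epf
\end{lemma}

\begin{theorem}\normalfont\label{thmS}
Assume (RV), and suppose that (S$_\gamma$) and \eqref{J} hold for some $\gamma\in[0,1]$. If $\mathcal I<\infty$, then $Z_\delta$ is SRD.

\pf Apply Lemma \ref{lemU} with $\varepsilon<(1-\alpha)/2$ on the intervals $[2^j,2^{j+1}]$. This gives
\[
\sup_{0\le x\le s}\int_0^\infty|\Delta_xu(t)|\sqrt{A(t)}\dd t\le C+C\sum_{j\ge0}\big(2^{-j\gamma}\oF(2^j)+2^{j(\alpha-1+\varepsilon)}\big)\sqrt{2^j\oF(2^j)}.
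\]
The first part of the series converges by \eqref{J}, and the second by the choice of $\varepsilon$. Now $\Delta_xM=\mu_1h*\Delta_xu$, and $\sqrt A$ is submultiplicative by \eqref{Aprop}. Therefore
\[
\int_0^\infty|\Delta_xM(t)|\sqrt{A(t)}\dd t\le\mu_1\,\mathcal I\int_0^\infty|\Delta_xu(t)|\sqrt{A(t)}\dd t\le C\qquad(0\le x\le s).
\]
With \eqref{R} and Lemma \ref{lemB}(iv), this shows that $(P+|R|)\sqrt A$ is integrable on $[s,\infty)$. Since $H\le\mathcal I<\infty$, Lemma \ref{lemV} gives $|\Corr[Y(s),Y(t)]|\le C(P(t)+|R(t)|)\sqrt{A(t)}$ for large $t$. On the remaining bounded interval, the correlation is at most $1$ in absolute value.\epf
\end{theorem}

\begin{corollary}\normalfont\label{cor}
Assume (RV) and (D). Suppose that $\alpha>1/3$, or that $f$ is eventually non-increasing, or more generally that (S$_\gamma$) and \eqref{J} hold for some $\gamma\in[0,1]$. Put $p=3/2$ if $\delta=0$, and $p=1/2$ if $\delta>0$. Then $Z_\delta$ is LRD if $\E[L^p\,\oF(L)^{1/2}]=\infty$, and it is SRD otherwise.

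\pf The first two alternatives are the cases $\gamma=0$ and $\gamma=1$ of the third. By Theorems \ref{thmL} and \ref{thmS}, it remains to decide when $\mathcal I$ is finite. Fubini's theorem gives
\[
\mathcal I=\E\Big[\int_0^Le^{-\delta(L-t)}\sqrt{A(t)}\dd t\Big].
\]
Here $A(t)\le A(L)$ on $[0,L]$, and $A(t)\ge A(L)/2$ on $[L/2,L]$. For $L\ge1$, the inner integral is therefore comparable to $L\sqrt{A(L)}$ if $\delta=0$, and to $\sqrt{A(L)}$ if $\delta>0$. For $L<1$ it is bounded. Finally, $A(t)\sim t\oF(t)/(1-\alpha)$.\epf
\end{corollary}

\subsection{Oscillating interarrival density}

The next theorem shows that \eqref{J} cannot be weakened, even by a slowly varying factor.

\begin{theorem}\normalfont\label{thmO}
Let $G$ be regularly varying with index $-\alpha$, where $0<\alpha<1$. Let $\gamma\in[0,1]$, and suppose that $\int^\infty t^{-\gamma-1/2}G(t)^{3/2}\dd t$ diverges at infinity. Let $\delta\ge0$ and the delay distribution satisfy (D). Then there is a positive, continuously differentiable density $f$ such that $\oF\sim G$, condition (S$_\gamma$) holds, and $Z_\delta$ is LRD. When $\delta=0$, a single $f$ serves for all delays that have a density.

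\pf See Appendix \ref{appO}.\epf
\end{theorem}

Taking $\gamma=0$ and $G(t)=t^{-\alpha}$ shows that, for each $\alpha\le1/3$, the criterion of Corollary \ref{cor} is false under (RV) and (D) alone.

\subsection{Fractional Poisson process}

For the fractional Poisson process with parameters $\lambda>0$ and $\alpha\in(0,1)$, the density $f$ is decreasing, and
\[
u(t)=\frac{\lambda t^{\alpha-1}}{\Gamma(\alpha)},\qquad\oF(t)\sim\frac{t^{-\alpha}}{\lambda\Gamma(1-\alpha)}
\]
(see Mainardi et al.\ (2004)). The last row of \eqref{table} thus follows from Corollary \ref{cor}. The explicit renewal density also gives pointwise asymptotics. Define the positive constants
\[
K_1:=\mu_2m(s)I_{\{\delta=0\}}+\mu_1\int_0^sM(s-x)\dd m(x),\qquad
K_2:=\frac{\mu_1^2\lambda(1-\alpha)}{\Gamma(\alpha)}\int_0^sxh(s-x)\dd m(x).
\]
The next result contains the asymptotic formulas of Cheung et al.\ (2018, Propositions 2--7) for $0<\alpha<1$. Its statements on the mean and the variance are routine, and are close to the moment asymptotics in Iksanov et al.\ (2014) and Marynych and Verovkin (2017).

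\begin{proposition}\normalfont\label{propF}
Consider fractional Poisson arrivals and assume (D). Suppose that $h$ is regularly varying with index $-\rho$, or that $h(t)=o(t^{\alpha-2})$. Let $t\to\infty$.
\begin{itemize}
\item[(i)] If $H<\infty$, then $M(t)\sim\mu_1Hu(t)$, and
\[
V(t)\sim u(t)\int_0^\infty\big[\mu_2h_{2\delta}(y)+2\mu_1h(y)M(y)\big]\dd y,\qquad
\Cov[Y(s),Y(t)]\sim K_1h(t)+K_2Ht^{\alpha-2}.
\]
\item[(ii)] If $H=\infty$, so that $\delta=0$ and $0\le\rho\le1$, then $\Cov[Y(s),Y(t)]\sim K_1\oW(t)$, and
\[
M(t)\sim\frac{\mu_1\lambda\Gamma(2-\rho)}{\Gamma(1+\alpha-\rho)}\,t^{\alpha-1}\ell(t),\qquad V(t)\sim\frac{\mu_2}{\mu_1}M(t)+K_3M(t)^2.
\]
Here $K_3:=0$ if $\rho>\alpha$, and $K_3:=\dfrac{2\Gamma(1+\alpha-2\rho)\Gamma(1+\alpha-\rho)}{\Gamma(1-\rho)\Gamma(1+2\alpha-2\rho)}-1>0$ if $\rho\le\alpha$.
\end{itemize}
\pf See Appendix \ref{appF}.\epf
\end{proposition}

\section{Examples}

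\begin{example}\normalfont\emph{(Role of the delay distribution)}
Take fractional Poisson arrivals and $\delta=0$. By \eqref{table}, every delay with $\E[L^{3/2}]<\infty$ gives SRD, whatever the value of $\alpha\in(0,1)$. This includes the lognormal and Weibull delays. If $\oW(t)\sim t^{-(3-\alpha)/2}(\ln t)^{-b}$, then the process is LRD for $b\le1$ and SRD for $b>1$.\epf
\end{example}

\begin{example}\normalfont\emph{(Role of the force of interest)}
Take fractional Poisson arrivals, $\delta>0$ and $\oW(t)=(\theta/(\theta+t))^\eta$. Then $h(t)\sim\eta\theta^\eta t^{-\eta-1}/\delta$. Proposition \ref{propF}(i) gives the following asymptotics, up to positive constant factors.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|}
\hline
&0<\eta\le\frac{1-\alpha}2&\frac{1-\alpha}2<\eta<1-\alpha&\eta\ge1-\alpha\\
\hline
\Corr[Z_\delta(s),Z_\delta(t)]&t^{-\eta-(1+\alpha)/2}&t^{-\eta-(1+\alpha)/2}&t^{-(3-\alpha)/2}\\
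\hline
\text{Dependence}&\text{LRD}&\text{SRD}&\text{SRD}\\
\hline
\end{array}
\]
For $(1-\alpha)/2<\eta\le(3-\alpha)/2$, any positive force of interest therefore turns LRD into SRD.\epf
\end{example}

\begin{example}\normalfont\emph{(Role of the interarrival density)}
Take exponential delays and $\delta=0$. If $f(t)=\alpha(1+t)^{-1-\alpha}$, the process is SRD for all $\alpha\in(0,1)$. Suppose instead that $f(t)$ is proportional to $(1+t)^{-1-\alpha}(1+\frac12\cos t)$. For $\alpha>1/3$ the process is still SRD, by Corollary \ref{cor}. For $\alpha\le1/3$ it is LRD, because $f$ has the form \eqref{fdef} below with $\gamma=0$ and $\vartheta=1$.\epf
\end{example}

\section*{References}
\begin{footnotesize}
\begin{description}
\item Biard, R. and Saussereau, B. (2014). Fractional Poisson process: long-range dependence and applications in ruin theory. \emph{J. Appl. Probab.} 51, 727--740.
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
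\item Caravenna, F. and Doney, R. (2019). Local large deviations and the strong renewal theorem. \emph{Electron. J. Probab.} 24. arXiv:1612.07635.
\item Cheung, E.C.K., Rabehasaina, L., Woo, J.-K. and Xu, R. (2018). Asymptotic correlation structure of discounted Incurred But Not Reported claims under fractional Poisson arrival process. arXiv:1801.04691.
\item Erickson, K.B. (1970). Strong renewal theorems with infinite mean. \emph{Trans. Amer. Math. Soc.} 151, 263--291.
\item Erickson, K.B. (1973). The strong law of large numbers when the mean is undefined. \emph{Trans. Amer. Math. Soc.} 185, 371--381.
\item Ibragimov, I.A. and Linnik, Yu.V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\item Iksanov, A., Kabluchko, Z., Marynych, A. and Shevchenko, G. (2017). Fractionally integrated inverse stable subordinators. \emph{Stochastic Process. Appl.} 127. arXiv:1602.07485.
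\item Iksanov, A., Marynych, A. and Meiners, M. (2014). Limit theorems for renewal shot noise processes with eventually decreasing response functions. \emph{Stochastic Process. Appl.} 124. See also arXiv:1212.1583.
\item Maheshwari, A. and Vellaisamy, P. (2016). On the long-range dependence of fractional Poisson and negative binomial processes. \emph{J. Appl. Probab.} 53, 989--1000.
\item Mainardi, F., Gorenflo, R. and Scalas, E. (2004). A fractional generalization of the Poisson processes. \emph{Vietnam J. Math.} 32, 53--64.
\item Marynych, A. and Verovkin, G. (2017). A functional limit theorem for random processes with immigration in the case of heavy tails. arXiv:1707.00829.
\end{description}
\end{footnotesize}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lemU}}\label{appU}

We may assume that $\varepsilon<1-\alpha$. We may also assume that $\alpha+\gamma<1$. Indeed, if this fails, replace $\gamma$ by the smaller value $\gamma'=1-\alpha-\varepsilon$, for which $T^{-\gamma'}\oF(T)\le T^{\alpha-1+\varepsilon}$.

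For a signed measure $\nu$ on $[0,\infty)$, let $\|\nu\|$ be its total variation norm, and put
\[
\|\nu\|_T:=\int_{[0,\infty)} e^{-t/T}\,|\nu|(\mathrm dt)\le\|\nu\|.
\]
A function is identified with the measure of which it is the density. Both norms are submultiplicative under convolution. Set $e_r(t):=r^{-1}e^{-t/r}$ and $p_r:=f^{*0}-e_r$, so that $\|p_r\|\le2$. Then
\begin{equation}\label{kern}
p_r*g=\int_0^\infty e_r(y)\,\Delta_yg\dd y\qquad\text{and}\qquad\Delta_xe_r=r^{-1}I_{[0,x]}*p_r.
\end{equation}
The second identity holds because both sides have Laplace transform $(1-e^{-xz})/(1+rz)$. Finally, let $B(T):=T^{-\gamma}A(T)$. This function is regularly varying with index $1-\alpha-\gamma>0$. All constants below are independent of $T\ge1$ and $x\in[0,s]$.

\medskip\noindent\textbf{1. Smoothing by convolution powers.} For $\zeta>0$, scaling gives
\[
\|p_{\zeta a_n}*f^{*n}\|=\|p_\zeta*\psi_n\|\le2\|\psi_n-\psi\|+\|p_\zeta*\psi\|.
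\]
The last term tends to $0$ as $\zeta\to0$, by \eqref{kern} and the continuity of translation in $L^1$. We can therefore fix $\zeta$ and $k_0$ such that the numbers $r_k:=\zeta a_{2^k}$ satisfy
\begin{equation}\label{smooth}
r_k\ge1\qquad\text{and}\qquad\|p_{r_k}*f^{*2^k}\|\le\tfrac18\qquad\text{for all }k\ge k_0.
\end{equation}

\noindent\textbf{2. Differences of $f_1$.} Let $y>0$. Split the integral defining $\|\Delta_yf_1\|_T$ at $y$, and use $f_1(t+y)-f_1(t)=yf(t+y)+t[f(t+y)-f(t)]$. This gives
\[
\|\Delta_yf_1\|_T\le\int_0^yte^{-t/T}f(t)\dd t+ye^{-y/T}\oF(y)+\int_0^\infty te^{-t/T}|f(t+y)-f(t)|\dd t.
\]
Since $te^{-t/T}\le\min(t,T)$, the first two terms add up to at most $A(\min(y,T))$. This is at most $C(1+y)^\gamma B(T)$, because regular variation with positive index gives $\sup_{v\le T}(1+v)^{-\gamma}A(v)\le CB(T)$.

In the third term, use $te^{-t/T}\le\int_0^te^{-v/T}\dd v$. By Fubini's theorem, (S$_\gamma$) and Karamata's theorem, that term is at most
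\[
2t_0+Cy^\gamma\int_0^\infty e^{-v/T}v^{-\gamma}\oF(v)\dd v\le C(1+y)^\gamma B(T).
\]
Hence $\|\Delta_yf_1\|_T\le C(1+y)^\gamma B(T)$ for all $y>0$. Put $\kappa:=\Delta_xf_1$. By \eqref{kern},
\begin{equation}\label{kappa}
\|\kappa\|_T\le CB(T)\qquad\text{and}\qquad\|\kappa*e_r\|_T\le\frac xr\,\|p_r*f_1\|_T\le Cr^{\gamma-1}B(T)\quad(r\ge1).
\end{equation}

\noindent\textbf{3. A doubling recursion.} Let $b_n:=\|\kappa*f^{*n}\|_T$. We have
\[
\|f\|_T\le1-(1-e^{-1})\oF(T)\le e^{-\oF(T)/2}<1.
\]
So $b_n$ is non-increasing in $n$, and it decays geometrically for fixed $T$. In particular, $S:=\sum_{k\ge k_0}4^kb_{2^k}$ is finite. Since $e_r+p_r$ is the unit mass at $0$,
\[
\kappa*f^{*2n}=(\kappa*e_r)*f^{*2n}+(\kappa*f^{*n})*(p_r*f^{*n}).
\]
Take $n=2^k$ and $r=r_k$, where $k\ge k_0$. Then \eqref{smooth} and \eqref{kappa} give
\[
b_{2^{k+1}}\le CB(T)\,r_k^{\gamma-1}e^{-2^k\oF(T)}+\tfrac18\,b_{2^k}.
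\]
Multiply by $4^{k+1}$ and sum over $k\ge k_0$. The result is
\[
S\le4^{k_0}b_0+CB(T)\Sigma(T)+\tfrac12S,\qquad\text{where}\quad\Sigma(T):=\sum_{k\ge k_0}4^kr_k^{\gamma-1}e^{-2^k\oF(T)}.
\]
Absorbing $S/2$, and using the monotonicity of $b_n$ and \eqref{kappa}, we find
\begin{equation}\label{sumb}
\sum_{n\ge0}(n+1)b_n\le C(b_0+S)\le CB(T)\big(1+\Sigma(T)\big).
\end{equation}

\noindent\textbf{4. Conclusion.} Applying $\Delta_x$ to \eqref{tu} gives, for almost every $t$,
\[
t\,\Delta_xu(t)=\sum_{n\ge0}(n+1)\,\kappa*f^{*n}(t)-xu(t-x).
\]
Together with \eqref{sumb} and \eqref{wald}, this yields
\begin{equation}\label{almost}
\int_T^{2T}|\Delta_xu(t)|\dd t\le\frac{e^2}T\sum_{n\ge0}(n+1)b_n+\frac{s\,m(2T)}T\le CT^{-\gamma}\oF(T)\big(1+\Sigma(T)\big)+CT^{\alpha-1+\varepsilon}.
\end{equation}
Put $\sigma:=2-(1-\gamma)/\alpha$, so that $4^kr_k^{\gamma-1}=2^{k(\sigma+o(1))}$. If $\sigma<0$, then $\Sigma$ is bounded and the lemma follows. If $\sigma\ge0$, then
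\[
\Sigma(T)\le C\sum_{k\ge0}2^{k(\sigma+\varepsilon)}e^{-2^k\oF(T)}\le C\,\oF(T)^{-\sigma-\varepsilon}.
\]
The function $T^{-\gamma}\oF(T)^{1-\sigma-\varepsilon}$ is regularly varying with index $\alpha-1+\alpha\varepsilon<\alpha-1+\varepsilon$. So \eqref{almost} gives the lemma in this case too.\epf

\subsection{Proof of Theorem \ref{thmO}}\label{appO}

The divergence of the integral forces $3\alpha+2\gamma\le1$, and hence $\alpha+\gamma<1$. For an integrable $\phi$ and $\mathrm{Re}\,z\ge0$, write $\widehat\phi(z):=\int_0^\infty e^{-zt}\phi(t)\dd t$.

We first choose a frequency $\vartheta>0$. If $H=\infty$, take $\vartheta=1$. If $H<\infty$, take any $\vartheta>0$ with $\widehat h(\ii\vartheta)\ne0$, which is possible because $\widehat h(0)=H>0$. If moreover $\delta=0$ and $L$ has a density, then $\widehat h(\ii)=(1-\E[e^{-\ii L}])/\ii\ne0$, so we can again take $\vartheta=1$. The density constructed below depends only on $G$, $\gamma$ and $\vartheta$. This accounts for the last assertion of the theorem.

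\medskip\noindent\textbf{1. The density.} By the smooth variation theorem (Bingham et al.\ (1987, Theorem 1.8.2)), there is a positive $C^1$ function $g$ on $[0,\infty)$ such that $g(t)\sim\alpha G(t)/t$ and $|g'(t)|\le Cg(t)/(1+t)$. The function $g_\gamma(t):=(1+t)^{-\gamma}g(t)$ then satisfies $|g_\gamma'(t)|\le Cg_\gamma(t)/(1+t)$. Define
\begin{equation}\label{fdef}
f(t):=g(t)+\tfrac12\,g_\gamma(t)\cos\vartheta t,
\end{equation}
so that $g/2\le f\le3g/2$. By altering $g$ on a sufficiently long bounded interval, we arrange that $f$ has integral $1$.

Integration by parts shows that $\int_t^\infty g_\gamma(y)\cos\vartheta y\dd y=O(g(t))$. Hence $\oF\sim G$. To check (S$_\gamma$), let $t\ge1$ and $0<x\le t$. The term $g$ contributes at most $x\int_t^\infty|g'(y)|\dd y\le C(x/t)\oF(t)$. The oscillating term and its derivative are both bounded by $Cg_\gamma$, so that term contributes at most $C\min(1,x)\,t^{-\gamma}\oF(t)$. Both bounds are at most $C(x/t)^\gamma\oF(t)$, as required.

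If $\mathcal I=\infty$, then Theorem \ref{thmL} gives LRD. From now on we assume that $\mathcal I<\infty$, and so $H<\infty$.

\medskip\noindent\textbf{2. The variance.} We have $f_1\le C\oF$, and $U*\oF=1$ on $[0,\infty)$. Thus \eqref{tu} gives $tu(t)\le C(1+m(t))$. By \eqref{wald}, $u(t)\le C/A(t)$ for almost every $t\ge1$. Since $h$ is integrable and eventually non-increasing, $th(t)\to0$. For large $t$, Lemma \ref{lemB}(ii) therefore yields
\begin{equation}\label{Vup}
V(t)\le CM(t)\le C\int_0^{t/2}h(y)u(t-y)\dd y+Ch(t/2)\,m(t/2)\le C/A(t).
\end{equation}

\noindent\textbf{3. A consequence of integrable correlation.} Suppose, for a contradiction, that the correlation is absolutely integrable for some $s>0$. Let $\mathcal L$ be the space of functions $\phi$ with $\int_0^\infty|\phi(t)|\sqrt{A(t)}\dd t<\infty$. Define $R(t)$ by \eqref{R} for all $t\ge0$. By \eqref{Vup} and Lemma \ref{lemB}(iv), $R\in\mathcal L$. Since $h\in\mathcal L$, we also have
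\[
Q:=R-\mu_1^2\int_0^sh(s-x)\,\Delta_xh\dd m(x)\in\mathcal L.
\]
The renewal equation $M=f*(\mu_1h+M)$ gives $R=f*Q$. Moreover,
\[
\widehat R(\ii\vartheta)-\widehat Q(\ii\vartheta)=\mu_1^2\,\widehat h(\ii\vartheta)\int_0^sh(s-x)\big(1-e^{-\ii\vartheta x}\big)\dd m(x).
\]
The measure $h(s-x)\dd m(x)$ on $[0,s]$ is non-zero and absolutely continuous. So the last integral has positive real part, and the right-hand side is not zero. The left-hand side equals $(\widehat f(\ii\vartheta)-1)\widehat Q(\ii\vartheta)$, whence $\widehat Q(\ii\vartheta)\ne0$.

Put $D_\phi(T):=|\widehat\phi(\ii\vartheta)-\widehat\phi(\ii\vartheta+1/T)|$. Near $\ii\vartheta$ we have $\widehat f=\widehat R/\widehat Q$, so $D_f(T)\le C(D_R(T)+D_Q(T))$ for large $T$. The function $\sqrt A$ is regularly varying with index in $(0,1)$. For any $\phi\in\mathcal L$, Karamata's theorem therefore gives
\[
\int_1^\infty D_\phi(T)\sqrt{A(T)}\,\frac{\mathrm dT}T\le\int_0^\infty|\phi(t)|\int_1^\infty\min\Big(1,\frac tT\Big)\sqrt{A(T)}\,\frac{\mathrm dT}T\dd t\le C\int_0^\infty|\phi(t)|\sqrt{A(t)}\dd t.
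\]
Applying this to $R$ and $Q$, we obtain
\begin{equation}\label{dini}
\int_1^\infty D_f(T)\sqrt{A(T)}\,\frac{\mathrm dT}T<\infty.
\end{equation}

\noindent\textbf{4. The contradiction.} By \eqref{fdef},
\[
D_f(T)=\Big|\int_0^\infty\big(1-e^{-t/T}\big)\Big[\tfrac14g_\gamma(t)+g(t)e^{-\ii\vartheta t}+\tfrac14g_\gamma(t)e^{-2\ii\vartheta t}\Big]\dd t\Big|.
\]
The function $(1-e^{-t/T})g(t)$ vanishes at $0$ and at infinity. The $L^1$ norm of its derivative is at most $T^{-1}\int_0^\infty(g(t)+t|g'(t)|)\dd t\le C/T$. The same holds with $g_\gamma$ in place of $g$. After an integration by parts, the two oscillating terms are therefore $O(1/T)$.

The first term is at least $c\int_T^\infty g_\gamma(t)\dd t\ge cT^{-\gamma}\oF(T)$. Since $\alpha+\gamma<1$, it dominates, and $D_f(T)\ge cT^{-\gamma}\oF(T)$ for large $T$. Now \eqref{dini} implies that $\int^\infty T^{-\gamma-1/2}G(T)^{3/2}\dd T$ converges, contrary to the hypothesis. Hence the correlation is not absolutely integrable for any $s>0$.\epf

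\subsection{Proof of Proposition \ref{propF}}\label{appF}

\noindent\textbf{1. Two convolution estimates.} Let $\phi\ge0$ be locally bounded, with a positive integral. If $\phi$ is integrable and $t\phi(t)\to0$, then
\begin{equation}\label{c1}
\phi*u(t)\sim u(t)\int_0^\infty\phi(y)\dd y.
\end{equation}
To see this, split $\int_0^t\phi(y)u(t-y)\dd y$ at $t/2$. Dominated convergence applies to the first part. The second part is at most $m(t/2)\sup_{y\ge t/2}\phi(y)=o(u(t))$.

If $\phi$ is not integrable and is regularly varying with index $-b\ge-1$, then
\begin{equation}\label{c2}
\phi*u(t)\sim\frac{\lambda\Gamma(2-b)}{\Gamma(1+\alpha-b)}\,t^{\alpha-1}\int_0^t\phi(y)\dd y.
\end{equation}
Indeed, consider the probability measures on $[0,1]$ with densities $y\mapsto t\phi(ty)/\int_0^t\phi$. By Karamata's theorem they converge weakly to the law with distribution function $y^{1-b}$, which is the unit mass at $0$ if $b=1$. Their densities are bounded on $[1/2,1]$, uniformly for large $t$. The integrals of $(1-y)^{\alpha-1}$ therefore converge, and this is \eqref{c2}.

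\medskip\noindent\textbf{2. Mean and variance.} If $H<\infty$, then $th(t)\to0$ by (D), and $M$ is bounded. Apply \eqref{c1} to $M=\mu_1h*u$ and to \eqref{V}, noting that $M^2=o(u)$. This gives the mean and the variance in (i).

If $H=\infty$, the mean follows from \eqref{c2}, and \eqref{V} reads $V=(\mu_2/\mu_1)M+2\mu_1(hM)*u-M^2$. When $\rho>\alpha$, we have $M\to0$ and $u=o(M)$. For each $\varepsilon>0$, $(hM)*u\le\varepsilon\,h*u+O(u)$, so the last two terms of $V$ are $o(M)$. When $\rho\le\alpha$, the function $hM$ has index $\alpha-2\rho>-1$, and \eqref{c2} gives
\[
2\mu_1(hM)*u(t)\sim\frac{2\mu_1\lambda\Gamma(1+\alpha-2\rho)}{\Gamma(1+2\alpha-2\rho)}\,t^\alpha h(t)M(t)\sim(K_3+1)M(t)^2.
\]
It remains to check that $K_3>0$. If $\rho=\alpha$, then $K_3=1$. If $b:=\alpha-\rho>0$, then $\Gamma(y+b)/\Gamma(y)$ is strictly increasing in $y>0$. Comparing $y=1-\rho$ with $y=b$ gives $K_3+1>2\Gamma(2b)\Gamma(1+b)/[\Gamma(b)\Gamma(1+2b)]=1$.

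\medskip\noindent\textbf{3. Covariance.} By \eqref{R}, $R=h*d$, where $d:=-\mu_1^2\int_0^sh(s-x)\,\Delta_xu\dd m(x)$. The function $d$ is locally integrable, and the mean value theorem gives $d(y)\sim K_2y^{\alpha-2}$. Hence $d$ is integrable. Its integral is zero, because $\int_0^T\Delta_xu(y)\dd y=m(T)-m(T-x)\to0$ uniformly in $x\in[0,s]$. Write
\[
R(t)=\int_0^{t/2}h(y)d(t-y)\dd y+\int_0^{t/2}h(t-y)d(y)\dd y=:R_1(t)+R_2(t).
\]
If $H<\infty$, dominated convergence gives $R_1(t)\sim K_2Ht^{\alpha-2}$. If $H=\infty$, then $R_1(t)=O(t^{\alpha-2}\ell(t))$. This bound has index $\alpha-1-\rho<-\rho$, so it is $o(h(t))$.

If $h$ is regularly varying, dominated convergence gives $R_2(t)/h(t)\to\int_0^\infty d(y)\dd y=0$, and \eqref{P} gives $P(t)\sim K_1h(t)$. If instead $h(t)=o(t^{\alpha-2})$, then $R_2(t)$ and $P(t)$ are both $o(t^{\alpha-2})$. Adding $P$, $R_1$ and $R_2$ gives the stated covariance in every case.\epf

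\end{document}
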